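# Unboundedness in Bilevel Optimization with Few Dual Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rodrigues, Carvalho, Anjos and Sugishita decide whether a linear bilevel problem is unbounded by solving one linear program for each of the $V$ vertices of the follower's dual polyhedron. We determine how much a small value of $V$ can help. For optimistic problems with $m$ lower-level constraints, $O\big(\sum_{i\le V}\binom mi\big)$ linear programs suffice. Under the randomized Strong Exponential Time Hypothesis, we show that no algorithm does essentially better. For fixed $k\ge2$, instances of sparse encoding length $L$ with at most $k+1$ dual vertices require time $L^{k-o(1)}$, even if $k$ vertices are given. For $V\le m^\gamma$, with $\gamma\in(0,1)$ a fixed rational, the optimal running time is $2^{(1-\gamma\pm o(1))m^\gamma\log_2m}$ up to a polynomial factor. Unconditionally, the problem is fixed-parameter tractable in $V$ if and only if FPT = W[P]. The lower bounds hold for min–max problems with three upper-level variables, no upper-level constraints and coefficients in $\{0,\pm1\}$. With two upper-level variables and no linking constraints, time $V\cdot\mathrm{poly}(L)$ suffices. As a by-product, deciding whether a polyhedron has a vertex outside a list of $k$ given vertices is W[P]-complete.

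**Keywords:** Computational Complexity, Unboundedness, Bilevel Optimization, Vertex Enumeration

## 1 Introduction

In a linear bilevel problem, a leader chooses $x$ and a follower responds with an optimal solution $y$ of a linear program that depends on $x$. We write the optimistic formulation, with rational data, as

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\le a,\\
& y\in\arg\min_{\tilde y}\{f^\top\tilde y: Cx+D\tilde y\le b\}.
\end{aligned}\tag{B}
$$

The problem has *linking constraints* if $B\ne0$. Dropping the optimality of $y$ gives the high-point relaxation (HPR), whose feasible set we denote by $\mathcal F_{\rm HPR}$.

An unbounded HPR does not reveal whether (B) is unbounded. Rodrigues, Carvalho, Anjos and Sugishita [1] proved that this question is strongly NP-complete, and they proposed two methods for answering it. One of them runs through the vertices of the lower-level dual polyhedron

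$$\mathcal F_{\rm D}=\{\lambda\in\mathbb R^m: D^\top\lambda=-f,\ \lambda\ge0\}$$

and solves one linear program per vertex.

Throughout, $m$ is the number of lower-level constraints, $V$ is the number of vertices of $\mathcal F_{\rm D}$, and $L$ is the encoding length of the instance. Matrices are encoded by their nonzero entries, and $L$ is at least the number of variables and constraints.

### 1.1 Motivation

The method of [1] suggests that unboundedness is difficult because there are many dual vertices. The experiments in [1] evaluate millions of them per instance on average, and the authors propose to prioritize the promising ones. If $\mathcal F_{\rm D}$ is nondegenerate, reverse search [2] indeed gives a total running time of $V\cdot\mathrm{poly}(L)$. We ask whether this method, or any other, can be fast whenever $V$ is small.

Later complexity results concern other aspects of the problem. Sugishita and Carvalho classified unboundedness for every fixed number of levels [3] and studied the role of linking constraints [4]. They also proved that linear bilevel optimization is NP-hard with one upper-level variable [5]. Buchheim and Duer [6] showed that the optimistic problem is fixed-parameter tractable in $m$, W[P]-complete in the number of follower variables, and W[P]-hard in $m-\operatorname{rank}D$. None of these results takes $V$ as its parameter.

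The closest work comes from polyhedral computation. Khachiyan, Boros, Borys, Elbassioni and Gurvich [7] proved that it is NP-complete to decide whether a list of vertices of a possibly unbounded polyhedron is incomplete. Boros, Elbassioni, Gurvich and Tiwary [8] extended this to polyhedra with 0/1 vertices. In both reductions the list grows with the Boolean formula being encoded. They therefore leave room for an algorithm with running time $2^V\mathrm{poly}(L)$.

### 1.2 Contributions

Our main construction (Theorem 5) takes a Boolean circuit with $n$ inputs and an integer $k\le n$. It returns a min–max problem with three upper-level variables that is unbounded exactly when the circuit is satisfiable. Its dual polyhedron has $k$ known vertices, one further vertex per satisfying assignment, and no others. It has at most $k2^{\lceil n/k\rceil}$ lower-level constraints, plus a number linear in the size of the circuit. The freedom to choose $k$ independently of the circuit is what takes us beyond [7, 8]. It has three consequences.

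1. Unboundedness is fixed-parameter tractable in $V$ if and only if FPT = W[P], and the same holds for vertex enumeration (Theorems 6 and 7).
2. Under the randomized Strong Exponential Time Hypothesis, trying all sets of at most $V$ constraints is essentially optimal, both for constant $V$ and for $V\le m^\gamma$ with $0<\gamma<1$ (Theorems 8 and 10).
3. These lower bounds begin at $\operatorname{rank}C=3$ without linking constraints and at $\operatorname{rank}C=2$ with them. For smaller ranks, time $V\cdot\mathrm{poly}(L)$ suffices (Theorem 11 and Corollary 12).

Section 2 gives the construction, Section 3 derives the lower bounds, and Section 4 gives the matching algorithms. Section 5 summarises the results.

## 2 Bilevel Problems with Hidden Dual Vertices

We state the decision problems in Section 2.1. We then turn a circuit into a cone (Section 2.2), the cone into a polyhedron (Section 2.3), and the polyhedron into a bilevel problem (Section 2.4).

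### 2.1 Decision Problems

**Unbounded-BLP**
INSTANCE: The rational data of (B).
QUESTION: Is (B) unbounded?

**Extra-Vertex**
INSTANCE: A rational polyhedron $\{\lambda\ge0:M\lambda=v\}$ and a list of $k$ of its vertices.
PARAMETER: $k$.
QUESTION: Does the polyhedron have a vertex outside the list?

Our hard instances have the special form

$$
\min_{x\in\mathbb R^3,\,y}\ y_1\quad\text{s.t.}\quad y\in\arg\max_{\tilde y}\{\tilde y_1: M^\top\tilde y\le Ex\},\tag{M}
$$

where $M$ has entries in $\{0,\pm1\}$ and the three columns of $E$ are unit vectors. Here $\mathcal F_{\rm D}=\{\lambda\ge0:M\lambda=e_1\}$. The leader is indifferent among optimal responses, so lower bounds for (M) also apply to the pessimistic formulation.

We need two elementary facts. The first is equivalent to [1, Lemma 12].

**Lemma 1** *Problem (B) is unbounded if and only if, for some vertex $\lambda$ of $\mathcal F_{\rm D}$, the following linear program is unbounded:*

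$$\min\{c^\top x+d^\top y:(x,y)\in\mathcal F_{\rm HPR},\ f^\top y\le\lambda^\top(Cx-b)\}.\tag{P$_\lambda$}$$

*Proof* By linear programming duality, a point of $\mathcal F_{\rm HPR}$ is bilevel feasible exactly when it is feasible for (P$_\lambda$) for some vertex $\lambda$. Any vertex that is dual optimal at $x$ can be used. A linear function is unbounded below on a finite union of sets exactly when it is unbounded below on one of them. □

**Lemma 2** *If $\lambda\neq\lambda'$ are vertices of $\{\lambda\ge0:M\lambda=v\}$, then $\lambda_i>0=\lambda'_i$ for some $i$.*

*Proof* The columns of $M$ indexed by $\operatorname{supp}\lambda'$ are linearly independent. Hence $\operatorname{supp}\lambda\subseteq\operatorname{supp}\lambda'$ would force $\lambda=\lambda'$. □

### 2.2 From a Circuit to a Cone

Let $\Gamma$ be a circuit with $n\ge1$ inputs and $s\ge1$ NAND gates of fan-in two. Number its nodes $1,\dots,n+s$ in topological order, with the inputs first and the output last. Put

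$$N=2n+s,\qquad\delta=4^{-N}.$$

We use variables $z=(t,r_1,\dots,r_n,w_1,\dots,w_{n+s})$ and write $r_0=t$. Define the linear forms

$$\sigma_i^0=r_{i-1}+(r_i-2^it),\qquad \sigma_i^1=r_{i-1}-(r_i-2^it),\qquad q=\sum_{i=1}^n2^ir_i .$$

Let $K$ be the cone given by

$$
\begin{aligned}
&0\le w_l\le t &&\text{for every node } l, &&\text{(K.1)}\\
&w_i\le\sigma_i^0,\quad t-w_i\le\sigma_i^1 &&\text{for } i=1,\dots,n, &&\text{(K.2)}\\
&t-w_p\le w_l,\quad t-w_{p'}\le w_l,\quad w_l\le 2t-w_p-w_{p'} &&\text{for every gate } l \text{ with inputs } p,p', &&\text{(K.3)}\\
&w_{n+s}=t. && &&\text{(K.4)}
\end{aligned}
$$

On $K$ we have $t\ge0$ and $\sigma_i^0,\sigma_i^1\ge0$, that is, $|r_i-2^it|\le r_{i-1}$. By induction,

$$t\le r_i\le(2^{i+1}-1)t\qquad(i=0,\dots,n).\tag{1}$$

Thus $t=0$ forces $z=0$, and $Q=\{z\in K:t=1\}$ is a polytope, possibly empty.

For $\alpha\in\{0,1\}^n$, define

$$h_\alpha(z)=\sum_{i=1}^n\sigma_i^{\alpha_i},\qquad h(z)=\min_\alpha h_\alpha(z)=\sum_{i=1}^n\min\{\sigma_i^0,\sigma_i^1\}.$$

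Let $z^\alpha$ be the point with $t=r_0^\alpha=1$, with $r_i^\alpha=2^i+(2\alpha_i-1)r_{i-1}^\alpha$, and with $w_l$ equal to the value of node $l$ on input $\alpha$. The induction used for (1) also gives $r_i^\alpha\ge1$.

The ingredients of this subsection are known. Constraints (K.3) are the usual linear encoding of a circuit. The sum of minima $h$ is a form of the integrality gadget of Audet et al. [9], which is also used in [1]. The variables $r_i$ describe a deformed cube whose vertices all survive a projection to the plane, in the tradition of Murty and Goldfarb (see [10]). Our coordinates come from the tent-map expansion of the square function (see [11]).

**Lemma 3**

*(a) A point $z\in Q$ satisfies $h_\alpha(z)=0$ only if $z=z^\alpha$. Moreover, $h_\alpha(z^\alpha)=0$, and $z^\alpha\in Q$ if and only if $\Gamma(\alpha)=1$.*

*(b) Every vertex $z$ of $Q$ has $h(z)=0$ or $h(z)>\delta$.*

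*(c) For every $\alpha$ there are integers $\xi_1,\xi_2$ such that $\ell_\alpha=\xi_1t+\xi_2r_n+q$ satisfies $\ell_\alpha\ge h_\alpha$ on $K$ and $\ell_\alpha(z^\alpha)=0$.*

*Proof* (a) If $z\in Q$ and $h_\alpha(z)=0$, then every $\sigma_i^{\alpha_i}$ vanishes. This gives $r=r^\alpha$. Constraints (K.1) and (K.2) give $w_i=\alpha_i$ for $i\le n$. Constraints (K.1) and (K.3) then force the correct value at each gate, so $z=z^\alpha$.

At $z^\alpha$ we have $\sigma_i^{\alpha_i}=0$ and $\sigma_i^{1-\alpha_i}=2r^\alpha_{i-1}\ge2$. Hence (K.1)–(K.3) hold, and (K.4) holds exactly when $\Gamma(\alpha)=1$.

(b) With $t=1$, the system has $N$ variables and integer data. Each row of its coefficient matrix has $\ell_1$-norm at most 3. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have a common denominator of at most $3^N$. A positive value of $h$ at a vertex is therefore at least $3^{-N}>\delta$.

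(c) Put $\ell_\alpha=\sum_i r^\alpha_{i-1}\sigma_i^{\alpha_i}$. This form vanishes at $z^\alpha$, and it is at least $h_\alpha$ on $K$ because $r_{i-1}^\alpha\ge1$. Since $(2\alpha_i-1)r_{i-1}^\alpha=r_i^\alpha-2^i$, the sum telescopes:

$$
\begin{aligned}
\ell_\alpha&=\sum_{i=1}^n\Big[r^\alpha_{i-1}r_{i-1}-(r_i^\alpha-2^i)(r_i-2^it)\Big]\\
&=\Big(1+\sum_{i=1}^n2^i(r_i^\alpha-2^i)\Big)t-r_n^\alpha r_n+q. \qquad\square
\end{aligned}
$$

### 2.3 From the Cone to a Polyhedron with Few Vertices

The polytope $Q$ may have many vertices even when $\Gamma$ is unsatisfiable. We now build a polyhedron in which only the vertices with $h=0$ remain, at the price of $k$ new ones.

Fix $k\in\{1,\dots,n\}$. Partition $\{1,\dots,n\}$ into nonempty blocks $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. Let $P$ be the set of all $(z,\mu)\in K\times\mathbb R^k$ with

$$\mu_j+\sum_{i\in I_j}\sigma_i^{\beta_i}\ge0\qquad\text{for all } j\text{ and all }\beta\in\{0,1\}^{I_j},\tag{2}$$

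$$\delta t+\sum_{j=1}^k\mu_j=1.\tag{3}$$

Write

$$H_j(z)=\sum_{i\in I_j}\min\{\sigma_i^0,\sigma_i^1\},\qquad H=(H_1,\dots,H_k),\qquad\omega(z)=\delta t-h(z).$$

These functions are positively homogeneous. In terms of $\pi=\mu+H(z)$, conditions (2) and (3) read

$$\pi\ge0,\qquad\omega(z)+\sum_j\pi_j=1.\tag{4}$$

**Lemma 4** *The vertices of $P$ are the $k$ points $(0,e_j)$ and the points $(z^\alpha/\delta,0)$ with $\Gamma(\alpha)=1$.*

*Proof* The face $t=0$ of $P$ is $\{0\}\times\{\mu\ge0:\sum_j\mu_j=1\}$. Hence the vertices with $t=0$ are exactly the points $(0,e_j)$.

Let $\Gamma(\alpha)=1$. Consider the face of $P$ on which $h_\alpha=0$ and on which (2) is tight for each $j$ at $\beta=\alpha|_{I_j}$. On this face $z=tz^\alpha$ by Lemma 3(a), so $\mu=0$ and $t=1/\delta$. The point $(z^\alpha/\delta,0)$ does lie in $P$. It is thus the only point of the face, and so it is a vertex.

Conversely, let $(z,\mu)$ be a vertex with $t>0$. We first show that $\pi=0$. Otherwise put $\kappa=\omega(z)/\sum_j\pi_j$ and consider

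$$\big((1+\theta)z,\ -(1+\theta)H(z)+(1-\theta\kappa)\pi\big).$$

This point is a nonconstant affine function of $\theta$, and it equals $(z,\mu)$ at $\theta=0$. For small $|\theta|$ it lies in $P$ by (4), which is a contradiction. Hence

$$\mu=-H(z),\qquad\omega(z)=1,\qquad h(z)=\delta t-1<\delta t.$$

Next we show that $z/t$ is a vertex of $Q$. By (1), $\sigma_i^0+\sigma_i^1=2r_{i-1}\ge2t$, whereas $\min\{\sigma_i^0,\sigma_i^1\}\le h(z)<t$. So none of these minima is attained twice at $z$. Near $z$, the map $H$ therefore agrees with a linear map, and $\omega$ agrees with a linear form $\bar\omega$.

Suppose that $z/t$ is not a vertex of $Q$. Then some $u\ne0$ with zero $t$-coordinate satisfies $z\pm u\in K$. Put $u'=u-\bar\omega(u)z$. This vector is nonzero because $u$ and $z$ are linearly independent, and $\bar\omega(u')=0$ because $\bar\omega(z)=1$. For small $\theta>0$, the points

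$$z\pm\theta u'=(1\mp\theta\bar\omega(u))z\pm\theta u$$

lie in $K$ and satisfy $\omega=1$. By (4), both points $\big(z\pm\theta u',-H(z\pm\theta u')\big)$ lie in $P$. Their midpoint is $(z,\mu)$, which is a contradiction.

Thus $z/t$ is a vertex of $Q$ with $h(z/t)<\delta$. Lemma 3(b) gives $h(z)=0$, and Lemma 3(a) gives $z=tz^\alpha$ with $\Gamma(\alpha)=1$. Finally, $\mu=-H(z)=0$ and $t=1/\delta$. □

### 2.4 The Reduction

**Theorem 5** *Given $\Gamma$ and $k\in\{1,\dots,n\}$, one can construct in time $2^{\lceil n/k\rceil}\mathrm{poly}(n+s)$ an instance of (M), together with $k$ vertices of its dual polyhedron, such that:*

*(i) $m\le k2^{\lceil n/k\rceil}+O(n+s)$;*

*(ii) $V=k+|\Gamma^{-1}(1)|$;*

*(iii) the instance is unbounded if and only if $\Gamma$ is satisfiable, and otherwise its optimal value is $0$;*

*(iv) its HPR is unbounded.*

*Proof* We first put $P$ in standard form. Let $\hat P$ be the cone defined by $z\in K$ and (2). As coordinates of $\lambda$ we take the following linear forms, all nonnegative on $\hat P$:

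- the multiples $2^l\delta t$ for $l=0,\dots,2N+n$, which include $\delta t,t,2t,\dots,2^nt$;
- the forms $r_i$, $w_l$, $\sigma_i^0$ and $\sigma_i^1$;
- the forms $q_n=2r_n$ and $q_i=2r_i+2q_{i+1}$ for $i<n$, so that $q_1=q$;
- the slack of each inequality in (K.1)–(K.3) and (2).

The equations are the defining relations of these forms, together with (K.4) and (3). Each multiple of $\delta t$ is defined as twice the previous one. Wherever a coordinate has coefficient $\pm2$, we introduce an equal copy and use the sum of the two.

It remains to eliminate $\mu$. Let $\rho_{j,\beta}$ be the slack in (2), and substitute $\mu_j=\rho_{j,0}-\sum_{i\in I_j}\sigma_i^0$. The other slack equations of (2), and equation (3), become

$$\rho_{j,\beta}-\rho_{j,0}-\sum_{i\in I_j:\,\beta_i=1}(\sigma_i^1-\sigma_i^0)=0,\qquad(\delta t)+\sum_j\rho_{j,0}-\sum_i\sigma_i^0=1.$$

All coefficients now lie in $\{0,\pm1\}$. Listing (3) first, we obtain a system $M\lambda=e_1$ whose nonnegative solutions form an affinely isomorphic copy of $P$. It has at most $k2^{\lceil n/k\rceil}+O(n+s)$ columns and $O(n2^{\lceil n/k\rceil}+s)$ nonzero entries. This gives (i) and the time bound. Lemma 4 gives (ii), and we output the images of the points $(0,e_j)$.

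Choose $E$ so that $E^\top\lambda=(t,r_n,q)$, and put

$$\psi(x)=\inf\{x_1t+x_2r_n+x_3q:(z,\mu)\in P\}.$$

Since $P\ne\emptyset$, duality shows that the follower has an optimal response exactly when $\psi(x)$ is finite. In that case every optimal response has $y_1=\psi(x)$. We now prove (iii).

*Proof of if.* Let $\Gamma(\alpha)=1$. Take $\xi_1,\xi_2$ from Lemma 3(c), and set $x^\alpha=(\xi_1-\delta,\xi_2,1)$. The objective defining $\psi(x^\alpha)$ is $\ell_\alpha-\delta t$. By Lemma 3(c) and (4), on $P$ we have

$$\ell_\alpha-\delta t\ge h(z)-\delta t=-\omega(z)\ge-1.$$

Equality holds at $(z^\alpha/\delta,0)$. Hence $\psi(\theta x^\alpha)=-\theta$ for all $\theta\ge0$, and (M) is unbounded.

*Proof of only if.* Let $\Gamma$ be unsatisfiable. Then every vertex of $P$ has $z=0$. Since $P$ is pointed, a finite infimum is attained at a vertex, so $\psi(x)=0$ whenever it is finite. The choice $x=0$ is feasible, so the optimal value is $0$.

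For (iv), inequality (1) gives $h(z)\le\sum_ir_{i-1}\le2^{n+1}t$ on $K$. Therefore $2^{n+1}t+\delta t+\sum_j\mu_j\ge0$ on $\hat P$. With $x=(2^{n+1},0,0)$, this says that $(Ex+M^\top e_1)^\top\lambda\ge0$ for every $\lambda\ge0$ satisfying all equations but the first. By Farkas' lemma, there is a $y$ with $y_1=-1$ and $M^\top y\le Ex$. Scaling $(x,y)$ shows that the HPR is unbounded. □

**Example 1** (One Hidden Vertex) Let $n=k=2$. The assignments $(1,0),(0,0),(0,1),(1,1)$ give

$$(r_2,q)=(1,10),\ (3,14),\ (5,22),\ (7,34),$$

which lie on the parabola $2q=r_2^2+19$. Suppose that $\Gamma$ accepts only $\alpha=(1,0)$, so that $\ell_\alpha=-9t-r_2+q$. The dual polyhedron has three vertices. The two known ones give the leader the value $0$. The third makes the problem unbounded along $x=\theta(-9-\delta,-1,1)$.

## 3 Complexity Results for Few Dual Vertices

We treat $V$ as a parameter in Section 3.1, bound the exponent of the running time in Section 3.2, and explain the role of randomization in Section 3.3.

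### 3.1 W[P]-completeness

We use two standard facts [12, Chapter 3]. First, deciding whether a circuit has a satisfying assignment with exactly $k$ ones is W[P]-complete with parameter $k$. Second, a problem is in W[P] if it is decided by a polynomial-time nondeterministic algorithm that guesses $O(k\log L)$ bits.

**Theorem 6** *Extra-Vertex is W[P]-complete, even for data in $\{0,\pm1\}$.*

*Proof* Let $\lambda^1,\dots,\lambda^k$ be the list. Guess indices $i_j\in\operatorname{supp}\lambda^j$, and accept if the face $\lambda_{i_1}=\dots=\lambda_{i_k}=0$ is nonempty. Such a face has a vertex and contains no listed vertex. Conversely, by Lemma 2, every unlisted vertex lies in such a face. This proves membership.

For hardness, take a circuit with $p\ge2$ inputs and a weight $k\in\{1,\dots,p\}$. Build a circuit $\Gamma$ with $n=k\lceil\log_2p\rceil$ inputs. It reads $k$ indices, checks that they are valid and distinct, and evaluates the given circuit with ones in those positions. Since $2^{n/k}\le2p$, Theorem 5 runs in polynomial time. By (ii), its list of $k$ vertices is incomplete exactly when $\Gamma$ is satisfiable. □

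**Theorem 7** *The following statements are equivalent, where $g$ stands for some computable function.*

*(a) FPT = W[P].*

*(b) The vertices of $\mathcal F_{\rm D}$ can be listed in time $g(V)\,\mathrm{poly}(L)$.*

*(c) Unbounded-BLP can be decided in time $g(V)\,\mathrm{poly}(L)$.*

*(d) Unboundedness of (M) can be decided in time $g(V)\,\mathrm{poly}(L)$.*

*The same equivalences hold with P = NP in (a) and time $\mathrm{poly}(V,L)$ in (b)–(d).*

*Proof* Assume (a), so that Extra-Vertex is fixed-parameter tractable. We extend an incomplete list as follows. Pick a listed vertex $\lambda$. By Lemma 2, for some $i\in\operatorname{supp}\lambda$ the face on which coordinate $i$ vanishes has an unlisted vertex. We find such an $i$ with at most $m$ calls to Extra-Vertex, each on a face and the listed vertices that lie in it. We pass to this face and repeat. After at most $V$ rounds the face contains no listed vertex, and any of its vertices extends the list. This proves (b).

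Lemma 1 shows that (b) implies (c), and (c) clearly implies (d).

Assume (d), with time bound $g(V)L^c$. We use the clocking argument of Lawler, Lenstra and Rinnooy Kan [13]. Run the algorithm for $g(k)L^c$ steps on the instance from the proof of Theorem 6. If $\Gamma$ is unsatisfiable, then $V=k$, and the algorithm stops with the answer "bounded". If $\Gamma$ is satisfiable, it cannot give that answer. This proves (a).

The polynomial version has the same proof. It uses that Extra-Vertex is in NP, and it applies Theorem 5 to an arbitrary circuit with $k=n$. □

In the polynomial version, the equivalence of (a) and (b) is the theorem of [7].

### 3.2 The Exponent of the Running Time

In the proof of Theorem 7, the unbounded instances may have many dual vertices. We now restrict all instances, bounded or not, to have few.

The *randomized Strong Exponential Time Hypothesis* (randomized SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $n$ variables has no bounded-error randomized algorithm with running time $O(2^{(1-\varepsilon)n})$. We use two published tools.

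- **Sparsification** [14]. Fix a clause width and $\eta>0$. In time $2^{\eta n}\mathrm{poly}(n)$, a CNF formula of that width can be written as a disjunction of at most $2^{\eta n}$ CNF formulas of that width on the same variables, each with $O(n)$ clauses.
- **Isolation** [15]. Let $S\subseteq\{0,1\}^n$ with $2^{l-2}\le|S|\le2^{l-1}$. A function drawn from a pairwise independent family of maps $\{0,1\}^n\to\{0,1\}^l$ sends exactly one element of $S$ to zero with probability at least $1/8$.

We take the pairwise independent family $\alpha\mapsto T\alpha+v$ over $\mathrm{GF}(2)$, where $T$ is a random Toeplitz matrix and $v$ is a random vector. Multiplication by $T$ is a polynomial product, so these maps have efficiently constructible circuits of size $n^{1+o(1)}$ for $l\le n+1$ [16]. Splitting the variables into $k$ groups to obtain an exponent $k$ follows Pătraşcu and Williams [17].

**Theorem 8** *Assume randomized SETH, and let $\varepsilon\in(0,1)$. There is no bounded-error randomized algorithm for unboundedness of (M) with either of the following guarantees.*

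*(a) For some fixed $k\ge2$, it runs in time $O(L^{k-\varepsilon})$ on instances with $V\le k+1$, when $k$ dual vertices are given.*

*(b) For some fixed rational $\gamma\in(0,1)$, it runs in time $2^{(1-\varepsilon)(1-\gamma)m^\gamma\log_2m}\,\mathrm{poly}(L)$ on instances with $V\le m^\gamma$, when all but at most one of the dual vertices are given.*

*The algorithm may behave arbitrarily on all other instances.*

*Proof* We describe a satisfiability test for a CNF formula $\Phi$ of fixed width on $n$ variables. For each $l=2,\dots,n+1$, draw 30 independent maps from the family above. For each map, form the circuit

$$\Gamma(\alpha)=\Phi(\alpha)\wedge[T\alpha+v=0]$$

and apply Theorem 5. Run the supposed algorithm on the resulting instance, stopping it at its time bound. Repeat $O(n)$ times and take the majority, so that the error is at most $2^{-2n}$ on instances covered by the guarantee. Report "satisfiable" if some instance is declared unbounded.

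If $\Phi$ is unsatisfiable, every instance is bounded and has $V=k$. If $\Phi$ is satisfiable, then with probability at least $1-(7/8)^{30}$ some instance is unbounded and has $V=k+1$. So the test is correct with bounded error, provided that the guarantee covers our instances with $V\le k+1$. Its probability of a false positive is $O(n2^{-2n})$.

(a) Here $L\le2^{n/k}\mathrm{poly}(n)$, and the same bound holds for the construction time. The test takes time $2^{(1-\varepsilon/k)n}\mathrm{poly}(n)$ for every clause width. This contradicts the hypothesis.

(b) Sparsify with $\eta=\varepsilon/4$ and test each of the resulting formulas. Every circuit $\Gamma$ then has size $n^{1+o(1)}$. Put

$$p(k)=\lfloor(1/\gamma-1)\log_2k\rfloor-1,$$

and let $k$ be the least positive integer with $k\,p(k)\ge n$. As $n\to\infty$, we have $k\,p(k)=(1+o(1))n$. In particular, $k\le n$ for large $n$, and $n=k^{1+o(1)}$.

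Since $\lceil n/k\rceil\le p(k)$, the number of lower-level constraints is, for large $n$, at most

$$k2^{p(k)}+k^{1+o(1)}\le k^{1/\gamma}.$$

Add dual coordinates fixed to zero until there are exactly $m=\lceil(k+1)^{1/\gamma}\rceil$. This preserves the form (M), the number of vertices and the function $\psi$. Now $k+1\le m^\gamma$, $L=\mathrm{poly}(n)$, and

$$(1-\gamma)m^\gamma\log_2m=(1+o(1))\,k\,(1/\gamma-1)\log_2k=(1+o(1))n.$$

The total time is $2^{(\eta+1-\varepsilon+o(1))n}=O(2^{(1-\varepsilon/2)n})$ for every clause width. This contradicts the hypothesis. □

By Lemma 1, or directly by Theorem 5(ii), these instances are also hard for vertex enumeration: the same test works with "declared unbounded" replaced by "found to have more than $k$ vertices".

### 3.3 The Role of Randomization

One might hope for a deterministic version of the NP-hardness theorem of [1] in which every instance has few dual vertices. This is equivalent to a collapse of complexity classes. Recall that FewP consists of the languages accepted by nondeterministic polynomial-time machines with polynomially many accepting paths [18].

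**Proposition 9** *There is a deterministic polynomial-time many-one reduction from SAT to Unbounded-BLP whose outputs all have polynomially many dual vertices if and only if NP = FewP.*

*Proof of if.* Take a verifier for SAT with witnesses of a fixed length $n$, of which only polynomially many are accepted. Hard-wire the formula to obtain a circuit $\Gamma$, and apply Theorem 5 with $k=n$.

*Proof of only if.* Apply the reduction and guess a subset of $\{1,\dots,m\}$. Accept if it is the support of a vertex $\lambda$ for which (P$_\lambda$) is unbounded. This check takes polynomial time. By Lemmas 1 and 2, the machine decides SAT with at most $V$ accepting paths. □

## 4 Algorithmic Approaches

We now show that the bounds of Section 3 cannot be substantially raised. Both algorithms in this section rest on known techniques.

### 4.1 Face-branching Algorithm

A known vertex can be excluded by passing to the faces that miss it. This idea is used, for example, for the forbidden-vertices problem [19]. Algorithm A starts with $I=J=\emptyset$ and does not need to know $V$.

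**Algorithm A:** Search$(I,J)$

1. If the face $\{\lambda\in\mathcal F_{\rm D}:\lambda_i=0\ \forall i\in I\}$ is empty, return.
2. Compute a vertex $\lambda$ of this face. If (P$_\lambda$) is unbounded, stop: (B) is unbounded.
3. Let $i_1,\dots,i_p$ be the elements of $\operatorname{supp}\lambda\setminus J$.
4. For $l=1,\dots,p$, call Search$(I\cup\{i_l\},\,J\cup\{i_1,\dots,i_{l-1}\})$.

If the initial call returns, we conclude that (B) is not unbounded.

**Theorem 10** *Algorithm A decides Unbounded-BLP with at most $\sum_{i\le V}\binom mi$ calls, each of which solves at most two linear programs of polynomial size.*

*Proof* Let $\lambda'$ be any vertex. Call a pair $(I,J)$ *compatible* if $I\cap\operatorname{supp}\lambda'=\emptyset$ and $J\subseteq\operatorname{supp}\lambda'$. The initial pair is compatible. Suppose that a compatible call finds $\lambda\ne\lambda'$. By Lemma 2, some $i_l$ lies outside $\operatorname{supp}\lambda'$, and the first such index gives a compatible child. Hence $\lambda'$ is eventually found, unless the algorithm stops earlier. Correctness follows from Lemma 1.

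The vertices found along a branch are distinct, so $|I|\le V$ in every call. Different calls also have different sets $I$. Along a branch, $I$ grows strictly. For two children $l<l'$ of one call, $i_l$ belongs to $I$ throughout the first subtree and never enters $I$ in the second. □

For $V\le k+1$ with $k$ fixed, the running time is $O(L^{k+c})$ for an absolute constant $c$. For $V\le m^\gamma$, the number of calls is at most

$$(e\,m^{1-\gamma})^{m^\gamma}=2^{(1-\gamma+o(1))m^\gamma\log_2m}.$$

Thus the exponent in Theorem 8(a) is tight up to an additive constant, and the exponent in Theorem 8(b) is tight up to a factor $1+o(1)$.

### 4.2 Few Upper-level Variables

**Theorem 11** *Unbounded-BLP can be decided in time $(V+1)\,\mathrm{poly}(L)$ if $\operatorname{rank}C\le1$, or if $\operatorname{rank}C\le2$ and there are no linking constraints.*

*Proof* We may assume that $\mathcal F_{\rm HPR}$ and $\mathcal F_{\rm D}$ are nonempty, since otherwise (B) is infeasible.

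First suppose that all right-hand sides $b-Cx$ lie in the span of two vectors $u^1,u^2$. This covers $\operatorname{rank}C\le1$. Every vector in the span is a nonnegative multiple of a point on one of the four segments $[\pm u^1,\pm u^2]$. On each segment, the points $u$ for which $Dy\le u$ is feasible form a subsegment, which two linear programs determine. On this subsegment, $\min_{\lambda\in\mathcal F_{\rm D}}\lambda^\top u$ is a minimum of $V$ affine functions of one variable.

We compute this minimum by the method of Eisner and Severance [20]. Find an optimal vertex at each endpoint, and stop if one of them is optimal at both. Otherwise, solve the dual at the point where their affine functions cross. If the value there equals their common value, concavity shows that the two vertices suffice on the whole interval. If it is smaller, we obtain a vertex whose slope lies strictly between theirs, and we recurse on the two subintervals.

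Each split finds a new slope, so $O(V)$ linear programs are solved. They have polynomial size, because every crossing point is determined by two vertices. Adding one arbitrary vertex for $u=0$, we obtain a set $\Lambda$ that contains a dual optimal vertex for every $x$ at which the follower is feasible. By the proof of Lemma 1, it suffices to solve (P$_\lambda$) for $\lambda\in\Lambda$.

Now suppose that $B=0$ and $\operatorname{rank}C\le2$. Both (B) and its version with $(a,b)=(0,0)$ are feasible. By [4, Proposition 2.1 and Theorem 3.3(ii)], if a bilevel problem without linking constraints is unbounded for one right-hand side, then it is unbounded or infeasible for every right-hand side. So we may replace $(a,b)$ by $(0,0)$, and the first case applies. □

Theorem 5 shows that the lower bounds hold at rank three without linking constraints. The remaining case is also hard.

**Corollary 12** *The lower bounds of Theorems 7 and 8 also hold for problems with $\operatorname{rank}C=2$ and a single linking constraint.*

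*Proof* In the instance of Theorem 5, fix $x_3=1$ and add the linking constraint $y_1\le-1$. Replace the objective by a new free upper-level variable that appears in no constraint. The dual polyhedron is unchanged. The new problem is unbounded exactly when it is feasible. If $\Gamma(\alpha)=1$, it is feasible because $x_3^\alpha=1$ and $\psi(x^\alpha)=-1$. If $\Gamma$ is unsatisfiable, it is infeasible because every finite value of $\psi$ is $0$. □

## 5 Conclusion

The vertex-enumeration method of [1] needs only $V$ linear programs once the dual vertices are known. Under randomized SETH, the cost of finding even one missing vertex cannot be avoided by reordering the enumeration or by using a different method. Table 1 collects the results.

**Table 1** Complexity of optimistic Unbounded-BLP in terms of the number $V\geq 1$ of dual vertices. The lower bounds in the first two rows assume randomized SETH.

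| Setting | Complexity |
|---|---|
| $V\le k+1$, with $k\ge2$ fixed | Between $L^{k-o(1)}$ and $L^{k+O(1)}$ |
| $V\le m^\gamma$, with $\gamma\in(0,1)$ a fixed rational | $2^{(1-\gamma\pm o(1))m^\gamma\log_2m}\,\mathrm{poly}(L)$ |
| $V$ as a parameter | $g(V)\,\mathrm{poly}(L)$ if and only if FPT = W[P] |
| $\operatorname{rank}C\le1$, or $\operatorname{rank}C\le2$ and $B=0$ | At most $V\,\mathrm{poly}(L)$ |

Our construction relies on $\mathcal F_{\rm D}$ being unbounded, so it gives no lower bound for enumerating the vertices of a polytope. It also leaves open the best exponential base in $m$ when $V$ is linear or polynomial in $m$.
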